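# The Detection Boundary for Idiosyncratic Treatment Effect Heterogeneity under Convex Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much treatment effect heterogeneity must covariates leave unexplained before an experiment can reveal it? I study tests of the hypothesis that the vector of individual effects lies in a given closed convex set $K$. Size must be controlled at every finite population with outcomes in a known bounded range. Suppose that the mean effects lie in $K$, and that an omitted binary covariate moves both outcomes and effects in the presence of smooth independent noise. For every $K$, the detection boundary is then, up to constants, the scale $r$ at which adding independent signs $\pm r$ to the mean effects puts them at expected Euclidean distance one from $K$. Observing the omitted covariate, or choosing another nonadaptive design, gains at most a constant factor. I also find the minimax rate when $K$ consists of $s$-Hölder functions of $q$ covariates. With Hölder regression functions, errors independent of the covariates, and a covariate density bounded above and below, the smallest detectable characteristic-function distance between the two error distributions has order $\max\{n^{-1/2},\,n^{-2s/(2s+q)},\,n^{-(s+1)/(q+2)}\}$.

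## 1 Introduction

A researcher who has modeled treatment effects as a function of baseline characteristics would like to know whether anything was left out. If so, more data on the participants could lead to better targeting. Ramirez-Cuellar (2023) proposes two asymptotic tests for such idiosyncratic heterogeneity. Without covariates, he removes the unknown average effect by differencing outcomes. With covariates, he estimates both regression functions and compares the characteristic functions of the residuals. This leaves two questions. Can a rich model of systematic effects also be removed without estimating it? And how much unexplained heterogeneity can such a model hide from every test?

This paper answers these questions for convex models and bounded outcomes, for tests whose size is guaranteed by the randomization alone. Convex models include linear and additive specifications, smoothness classes, kernel and lasso balls, and shape restrictions. There are three results.

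First, I bound the best attainable power from both sides by one geometric quantity, the expected Euclidean distance from a randomly signed effect vector to the model (Theorem 3.1). The guarantee holds for every alternative with independent units. The converse holds for alternatives with smooth noise. When heterogeneity comes from an omitted binary covariate that also predicts outcomes, the two bounds match up to constants that depend on neither the sample size nor the model (Corollary 3.2). A researcher who never measures that covariate can therefore detect it at the same rate as one who does.

Second, the test behind that guarantee is tuned to the alternative, and I show that the tuning can be removed for symmetric models (Theorem 3.3). A single test, which estimates no nuisance parameter, attains the optimal rate against variance differences of a common sign, provided that mean effects and mean outcomes lie in the model.

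Third, I find the minimax rate for Hölder models in every dimension and at every smoothness (Theorem 4.1). The alternatives have unknown Hölder regression functions, a covariate density bounded above and below, and errors that are independent of the covariates and may differ across arms in any way. Root-$n$ detection is possible exactly when $s\ge q/2$.

The main obstacle is that a powerful test must choose a contrast of individual effects after seeing the outcomes, and no individual effect is observed. I let each unit's weight depend monotonically on that unit's own outcome. Convexity then bounds its unobservable contribution by an estimable one, with no approximation error.

This paper contributes to the literature on randomization inference for effect variation. The closest work is Ding, Feller and Miratrix (2016), who obtain finite-sample validity by maximizing a $p$-value over a confidence set for a finite-dimensional nuisance parameter; see also Ding, Feller and Miratrix (2019) and Guo, Lee and Toulis (2025). Chung and Olivares (2021) and Lu and Song (2026) give asymptotic tests of a common shift. Cox (1984) and Boileau et al. (2025) use variance differences as evidence of missing effect modifiers. Caughey et al. (2023) and Du and Li (2026) treat quantiles of individual effects. My unit-level inequality is a dual bound of the kind used by Ji, Lei and Spector (2023), although my hypothesis couples all the units. To my knowledge, no earlier work determines the detection boundary for a general convex model of individual effects, or for a Hölder model.

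The Hölder result is related to variance estimation in regression, where close pairs of observations were used by Robins et al. (2008) and Shen et al. (2020). I borrow the two-scale contrasts of Dobriban et al. (2026). Aronow and Lopatto (2026) determine the minimax exponent for that problem, whose root-$n$ threshold is $s=q/4$. The rates here differ because the effect function multiplies a baseline that the null leaves unrestricted.

Section 2 describes the model. Section 3 develops the general theory, Section 4 applies it to smooth effects, and Section 5 concludes. The Appendix contains the proofs.

## 2 Setup

Unit $i=1,\dots,n$ has covariates $X_i$, potential outcomes $Y_i(0),Y_i(1)$ and treatment indicator $D_i$. Its observed outcome is $Y_i=Y_i(D_i)$ and its effect is $\tau_i=Y_i(1)-Y_i(0)$. The following assumptions are maintained unless I say otherwise.

**Assumption 2.1 (Random assignment).** The $D_i$ are independent of each other and of the covariates and potential outcomes. The probabilities $\pi_d=\Pr(D_i=d)$ are known, and $p=\min(\pi_0,\pi_1)>0$.

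**Assumption 2.2 (Bounded outcomes).** All potential outcomes lie in $[-1,1]$.

Covariates are held fixed until Section 4. They determine a nonempty closed convex set $K\subsetneq\mathbb R^n$ of effect vectors that count as systematic, such as $\{(f(X_1),\dots,f(X_n)):f\in\mathcal F\}$ for a convex class $\mathcal F$. The null hypothesis is
$$H_0:\ \tau=(\tau_1,\dots,\tau_n)\in K.$$
Fix $\alpha,\beta\in(0,1)$. A possibly randomized test is **valid** if it rejects with probability at most $\alpha$ at every fixed table of potential outcomes satisfying $H_0$.

I evaluate power under **product laws**, under which the pairs $(Y_i(0),Y_i(1))$ are independent across units. A fixed table is a degenerate product law. Write
$$m_i(d)=\mathbb E Y_i(d),\qquad \varepsilon_i(d)=Y_i(d)-m_i(d),\qquad \theta_i=m_i(1)-m_i(0).$$
The visible part of idiosyncratic heterogeneity is the discrepancy between the two error distributions. I measure it by
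$$\zeta_i=\frac12\int|\Gamma_i(u)|\,du,\qquad \Gamma_i(u)=\mathbb E|\varepsilon_i(1)-u|-\mathbb E|\varepsilon_i(0)-u|.$$
This is the second-order distance of Zolotarev (1976). The function $\Gamma_i$ vanishes outside $[-2,2]$, and integration by parts gives $\mathbb E\psi(\varepsilon_i(1))-\mathbb E\psi(\varepsilon_i(0))=\frac12\int\psi''\Gamma_i$ for $\psi\in C^2$. It follows that $\zeta_i\le1$ and, with $\varphi$ denoting characteristic functions,
$$|\operatorname{Var}Y_i(1)-\operatorname{Var}Y_i(0)|\le2\zeta_i,\qquad |\varphi_{\varepsilon_i(1)}(t)-\varphi_{\varepsilon_i(0)}(t)|\le t^2\zeta_i. \tag{1}$$

If $\theta\in K$ and every $\zeta_i$ is zero, the data have the same law as when $\tau=\theta$. Valid tests therefore also control size under this distributional form of the null.

Throughout, $|\cdot|$ is the Euclidean norm, $\circ$ is the coordinatewise product, and $\|R\|_2=(\mathbb ER^2)^{1/2}$. The support function of $K$ is $h_K(a)=\sup_{x\in K}\langle a,x\rangle$, and $\eta$ is a vector of $n$ independent fair signs.

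## 3 A test for idiosyncratic heterogeneity using the distance to the model

### 3.1 The test statistic

Let $H_i=D_i/\pi_1-(1-D_i)/\pi_0$, so that $H_iY_i$ is unbiased for $\tau_i$. The statistic has two further ingredients, scores and contrasts.

A **score** for unit $i$ is a pair $(W_i,G_i)$ computed from $(D_i,Y_i)$ and an independent random number private to that unit. It must satisfy $W_i\in\{-1,1\}$, $|G_i|\le7/p$, and
$$\mathbb EG_i\le\tau_i\,\mathbb EW_i\quad\text{for every fixed pair }(Y_i(0),Y_i(1)). \tag{2}$$
Its *gap* under a product law is $\gamma_i=\mathbb EG_i-\theta_i\mathbb EW_i$. I use two kinds of score.

*Variance scores.* Draw $W_i$ with conditional mean $p|H_i|Y_i$, and set $G_i=pH_iY_i^2$. Then (2) holds with equality, because $Y_i(1)^2-Y_i(0)^2=\tau_i\{Y_i(1)+Y_i(0)\}$. Under a product law,
$$\gamma_i=p\{\operatorname{Var}Y_i(1)-\operatorname{Var}Y_i(0)\},\qquad \mathbb EW_i=p\{m_i(0)+m_i(1)\}. \tag{3}$$

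*Threshold scores.* Choose an arm $d$ and thresholds $u_0,u_1\in[-3,3]$. Put $\sigma_d=2d-1$ and $\operatorname{sgn}0=1$. Let $W_i=\sigma_d\operatorname{sgn}(Y_i-u_d)$ if $D_i=d$, and let $W_i$ be a fair sign otherwise. Set
$$G_i=\sigma_d\pi_dH_i|Y_i-u_{D_i}|+(u_1-u_0)W_i.$$
With $\tilde Y(e)=Y_i(e)-u_e$, condition (2) is the convexity inequality
$$|\tilde Y(d)|-|\tilde Y(1-d)|\le\{\tilde Y(d)-\tilde Y(1-d)\}\operatorname{sgn}\tilde Y(d).$$
The gap is
$$\gamma_i=\sigma_d\pi_d\Big[\mathbb E|\tilde Y(1)|-\mathbb E|\tilde Y(0)|-\{\theta_i-(u_1-u_0)\}\,\mathbb E\operatorname{sgn}\tilde Y(d)\Big]. \tag{4}$$

For a function $f$ on $\{-1,1\}^n$, let $\partial_jf$ be half the difference between its values at $w_j=1$ and $w_j=-1$. A **contrast** is a map $a:\{-1,1\}^n\to\mathbb R^n$ such that, at every $w$, $h_K(a)<\infty$ and
$$\partial_ia_i\ge0\ \text{ for all }i,\qquad |a|^2+\sum_j|\partial_ja|^2+\sum_{j<k}|\partial_j\partial_ka|^2\le1. \tag{5}$$
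Write $a_i(w)=b_i(w)+c_i(w)w_i$, where $c_i=\partial_ia_i$. Neither $b_i$ nor $c_i$ depends on $w_i$.

Under $H_0$, $\sum_i(b_i\tau_i+c_iW_i\tau_i)\le h_K(a(W))$ for every realization of $W$. Replacing $\tau_i$ by $H_iY_i$ and $W_i\tau_i$ by $G_i$ gives the statistic
$$T=\sum_{i=1}^n\big\{b_i(W)H_iY_i+c_i(W)G_i\big\}-h_K(a(W)).$$

**Proposition 3.1.** *For any scores and contrast, and under any product law,*
$$T=\langle a(W),\theta\rangle-h_K(a(W))+\sum_i\gamma_ic_i(W)+R,\qquad\|R\|_2\le10/p. \tag{6}$$
*The test that rejects when $T>10/(p\sqrt\alpha)$ is valid.*

The critical value does not depend on $n$ or $K$.

I now choose the contrast. Let $K'$ be $K$ or $3K$, with Euclidean projection $\Pi$. Put $\nu(x)=(x-\Pi x)/|x-\Pi x|$ outside $K'$, and $\nu(x)=0$ on $K'$. Let $\xi$ be obtained from $W$ by flipping each coordinate independently with probability $1/4$. For $z\in\mathbb R^n$ and $\lambda\in[0,\infty)^n$, define
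$$a(w)=\mathbb E\big[\nu(z+\lambda\circ\xi)\mid W=w\big]. \tag{7}$$
Lemma A.3 shows that this is a contrast.

### 3.2 The detection boundary

Define
$$\Delta_K(\theta,\lambda)=\mathbb E\operatorname{dist}(\theta+\lambda\circ\eta,\,K),\qquad B=\frac{12}{p}\big(\alpha^{-1/2}+\beta^{-1/2}\big).$$
Call a product law **$\mathcal I$-regular** if its outcomes lie in $[-1/2,1/2]$ and, given $\tau_i$, each $Y_i(0)$ has an absolutely continuous density on $\mathbb R$ with Fisher information for location at most $\mathcal I$. Thus whatever determines the effect leaves some smooth noise in the outcome.

**Theorem 3.1.** *Let $K$ be any closed convex set as in Section 2.*

*(a) For every product law satisfying $\Delta_K(\theta,\,p\zeta/12)\ge B$, there is a valid test with power at least $1-\beta$. It depends on that law only through the marginal distributions of the potential outcomes.*

*(b) Against an $\mathcal I$-regular law with $|\tau_i-\theta_i|\le\lambda_i$ for all $i$, every valid test has power at most*
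$$\alpha+\sqrt{\mathcal I}\,\Delta_K(\theta,\lambda).$$
*This holds for every distribution of assignments that is independent of the potential outcomes, even if the valid test is selected with knowledge of the realized $\tau$.*

For regular laws with $|\tau_i-\theta_i|\le A\zeta_i$, power can therefore tend to one if $\Delta_K(\theta,p\zeta/12)\to\infty$. It cannot exceed $\alpha$ in the limit if $\Delta_K(\theta,A\zeta)\to0$.

The leading case is an omitted covariate. Suppose that
$$Y_i(d)=m_i(d)+(\kappa+d\epsilon)U_i+Z_i\in[-1/2,1/2],\qquad\kappa,\epsilon>0. \tag{8}$$
Here the $U_i$ are fair signs, the $Z_i$ have mean zero and Fisher information at most $\mathcal I$, and all are independent. The covariate $U_i$ moves the outcome by $\kappa$ and the effect by $\epsilon$.

For $\theta\in K$, define the **critical radius** $r=r(K,\theta)$ by
$$\mathbb E\operatorname{dist}(\theta+r\eta,\,K)=1.$$
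The left side is convex in $r$, is zero at zero, and is unbounded because $K\neq\mathbb R^n$. So the solution exists and is unique.

**Corollary 3.2.** *Consider model (8) with $\theta\in K$, and let $r=r(K,\theta)$.*

*(a) If $\epsilon\ge12Br/(p\kappa)$, there is a valid test that does not use $U$ and has power at least $1-\beta$.*

*(b) Under any assignment distribution independent of the potential outcomes, every valid test has power at most $\alpha+\sqrt{\mathcal I}\,\epsilon/r$, even if it uses $U$ as an observed covariate.*

For later use, let $P_\epsilon$, $0<\epsilon\le1/8$, be model (8) with $m_i(d)=0$, $\kappa=1/8$, and noise density $4\cos^2(2\pi z)$ on $[-1/4,1/4]$. It has $\sqrt{\mathcal I}=4\pi<13$.

### 3.3 The unknown-means case

Theorem 3.1(a) describes a power envelope, so its test uses $\theta$. For symmetric models and variance alternatives, this knowledge is unnecessary.

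**Theorem 3.3.** *Suppose that $K=-K$, and let $r=r(K,0)$. Use variance scores and the contrast (7) with $K'=3K$, $z=0$ and $\lambda_i=2Br$. The resulting valid test has power at least $1-\beta$ against every product law such that*
$$\theta\in K,\qquad\tfrac12\{m(0)+m(1)\}\in K,\qquad \operatorname{Var}Y_i(1)-\operatorname{Var}Y_i(0)\ge6Br/p\ \text{ for all }i.$$
*Conversely, $P_\epsilon$ satisfies the first two conditions and has variance differences of at least $\epsilon/4$, yet every valid test has power at most $\alpha+13\epsilon/r$ against it.*

Replacing $(W_i,G_i)$ by $(-W_i,-G_i)$ gives the same guarantee for variance reductions.

The critical radius is often easy to evaluate. A ball of radius $L$ in a reproducing kernel Hilbert space gives $K=\{\mathbf M^{1/2}v:|v|\le1\}$, where $\mathbf M$ is $L^2$ times the kernel matrix of the covariates. For such a set, let $\mathrm{df}=\operatorname{tr}(\mathbf I+\mathbf M)^{-1}$, the residual degrees of freedom of a ridge regression. For a linear subspace, let $\mathrm{df}=n-\dim K$.

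**Proposition 3.2.** *In either case, if $\mathrm{df}\ge8$, then $\tfrac13\,\mathrm{df}^{-1/2}\le r(K,0)\le2\,\mathrm{df}^{-1/2}$.*

## 4 Application to smooth treatment effects

Let $X_i\in[0,1]^q$, fix $s,L>0$, and put $\ell=\lceil s\rceil-1$. Let $\|f\|_s$ be the maximum of the sup norms of the partial derivatives of $f$ of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$. The model is
$$K_X=\{(f(X_1),\dots,f(X_n)):\|f\|_s\le L\},$$
and validity is required at every value of the covariates. The next assumption restricts only the alternatives.

**Assumption 4.1 (Random sampling).** The vectors $(X_i,Y_i(0),Y_i(1))$ are i.i.d. The density of $X_i$ lies between $1/\bar f$ and $\bar f$ on $[0,1]^q$. For $d=0,1$, $Y_i(d)=m_d(X_i)+\varepsilon_i(d)$, where $\|m_d\|_s\le L$ and $\varepsilon_i(d)$ has mean zero and is independent of $X_i$.

Given the covariates, all units share the same $\Gamma$ and $\zeta$. The distance used by Ramirez-Cuellar (2023) is
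$$\mathcal D_w=\int|\varphi_{\varepsilon(1)}(t)-\varphi_{\varepsilon(0)}(t)|^2w(t)\,dt.$$
Define
$$r_n=\begin{cases}n^{-2s/(2s+q)},& s\le1\text{ and }s<q/2,\\ n^{-(s+1)/(q+2)},&1<s<q/2,\\ n^{-1/2},&s\ge q/2.\end{cases}$$
In each case, $r_n$ is the largest of the three expressions.

**Theorem 4.1.** *There are constants $c,C,n_0>0$, depending only on $(s,q,L,\bar f,p,\alpha,\beta)$, such that the following hold for $n\ge n_0$.*

*(a) A single valid test has power at least $1-\beta$ against every law satisfying Assumption 4.1 with $\zeta\ge Cr_n$.*

*(b) For every covariate density allowed by Assumption 4.1, there is a law satisfying that assumption, with $\zeta\ge cr_n$, against which every valid test has power at most $\alpha+\beta$.*

*Both statements also hold with $\mathcal D_w^{1/2}$ in place of $\zeta$, for any probability density $w$ with a finite fourth moment. The constants then also depend on $w$.*

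For effects with two bounded derivatives, root-$n$ detection with finite-population validity is thus possible with up to four continuous covariates. With more, the best rate is $n^{-3/(q+2)}$. The test in part (a) uses regression estimates to place its thresholds, but their accuracy affects only its power.

## 5 Conclusion

For convex models and the alternatives studied here, the detectability of idiosyncratic heterogeneity is governed by the distance from a randomly signed effect vector to the model. This distance can be simulated from the covariates before the experiment is run.

The results determine rates, and I have not optimized the constants for practical use. They require bounded outcomes and a specified model, and the converses use continuous noise. For a general model with unknown means, I have treated only variance differences. Nonconvex models are not covered.

## A Proofs

### A.1 Auxiliary lemmas

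I use two forms of the Efron–Stein inequality for a function $F$ of independent variables (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). If $F_i'$ is obtained by resampling the $i$th variable, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i')_+^2$. If $F^{(i)}$ is any function of the other variables, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})^2$.

The first lemma is a discrete analogue of the second-order Stein formula (see Bellec and Zhang, 2021).

**Lemma A.1.** *Let $(W_i,A_i)$ be independent across $i$, with $W_i\in\{-1,1\}$, $\mathbb EA_i=0$ and $\|A_i\|_2\le v$. For any contrast,*
$$\Big\|\sum_ib_i(W)A_i\Big\|_2\le\sqrt2\,v,\qquad\Big\|\sum_ic_i(W)A_i\Big\|_2\le v.$$

*Proof.* Let $f_i$ be functions that do not depend on $w_i$. For $i\ne j$, write $f_i=f_i^0+w_j\partial_jf_i$ and $f_j=f_j^0+w_i\partial_if_j$. The four coefficients depend on neither $w_i$ nor $w_j$. Since $\mathbb EA_i=\mathbb EA_j=0$,
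$$\mathbb E[f_iA_if_jA_j]=\mathbb E[A_iW_i]\,\mathbb E[A_jW_j]\,\mathbb E[\partial_jf_i\,\partial_if_j].$$
Also $\mathbb E[f_i^2A_i^2]\le v^2\mathbb Ef_i^2$. Hence
$$\mathbb E\Big(\sum_if_iA_i\Big)^2\le v^2\,\mathbb E\Big[\sum_if_i^2+\sum_{i\ne j}(\partial_jf_i)^2\Big].$$
Note that $\sum_{i\ne j}(\partial_j\partial_ia_i)^2\le\sum_{i<j}|\partial_i\partial_ja|^2$. For $f_i=c_i$, the bracket is therefore at most $1$ by (5). For $f_i=b_i$ it is at most $2$, because $b_i^2\le2a_i^2+2(\partial_ia_i)^2$ and $(\partial_jb_i)^2\le2(\partial_ja_i)^2+2(\partial_j\partial_ia_i)^2$. ∎

**Lemma A.2.** *Let $K$ be nonempty, closed and convex, and let $\lambda\in[0,\infty)^n$.*

*(i) If $V$ has independent mean-zero coordinates with $|V_i|\le\lambda_i$, then $\mathbb E\operatorname{dist}(\theta+V,K)\le\Delta_K(\theta,\lambda)$. In particular, $\Delta_K$ is nondecreasing in each $\lambda_i$.*

*(ii) Let $\xi$ have independent sign coordinates with $|\mathbb E\xi_i|\le1/2$, and put $F=\operatorname{dist}(\theta+\lambda\circ(\xi-\mathbb E\xi),K)$. Then $\mathbb EF\ge\Delta_K(\theta,\lambda/2)$ and $\operatorname{Var}F\le4\max_i\lambda_i^2$.*

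*Proof.* A convex function lies below its chords. So among mean-zero laws on an interval, its expectation is largest under the law supported on the endpoints. Applying this to the distance function one coordinate at a time gives (i). It also gives the bound on $\mathbb EF$, because the two values of $\xi_i-\mathbb E\xi_i$ enclose $[-1/2,1/2]$.

Let $g$ be a subgradient of the distance function at $\theta+\lambda\circ(\xi-\mathbb E\xi)$, so that $|g|\le1$. Resampling $\xi_i$ lowers $F$ by at most $2\lambda_i|g_i|$. The first form of Efron–Stein gives the variance bound. ∎

The smoothing in (7) is the noise operator of Boolean analysis (O'Donnell, 2014). The map $\nu$ is a subgradient of $\operatorname{dist}(\cdot,K')$, so it is monotone, and
$$\langle\nu(x),x\rangle-h_{K'}(\nu(x))=\operatorname{dist}(x,K'). \tag{9}$$

**Lemma A.3.** *The map (7) is a contrast. Under a product law with $\gamma_i\ge3\lambda_i$ and $\lambda_i\le1$ for all $i$, and with $\nu=\nu(z+\lambda\circ\xi)$,*
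$$T\ge\mathbb E\big[\langle\nu,\theta+\lambda\circ(\xi-\mathbb E\xi)\rangle-h_K(\nu)\,\big|\,W\big]+R',\qquad\|R'\|_2\le11/p. \tag{10}$$
*The coordinates of $\xi$ are independent, and $\mathbb E\xi=\mathbb EW/2$.*

*Proof.* The last sentence is immediate. By convexity and (9), $h_K(a(w))\le\mathbb E[h_K(\nu)\mid w]<\infty$.

The conditional probability of $\xi$ given $w$ is $\prod_j(1+w_j\xi_j/2)/2$. Applying $\partial_j$ multiplies it by $\chi_j=\frac23(\xi_j-w_j/2)$. Therefore
$$\partial_ja=\mathbb E[\nu\chi_j\mid w],\qquad\partial_j\partial_ka=\mathbb E[\nu\chi_j\chi_k\mid w]\quad(j\neq k).$$
Given $w$, the $\chi_j$ are independent with mean zero and variance $1/3$. Bessel's inequality gives
$$|a|^2+3\sum_j|\partial_ja|^2+9\sum_{j<k}|\partial_j\partial_ka|^2\le\mathbb E[|\nu|^2\mid w]\le1.$$
Moreover, $c_i=\frac23\operatorname{Cov}(\nu_i,\xi_i\mid w)\ge0$, because $\nu_i$ is nondecreasing in $\xi_i$. This proves (5).

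Put $\mu_i=\mathbb EW_i$. The formula for $c_i$ says that $\mathbb E[\nu_i\xi_i\mid W]=\frac32c_i+\frac12W_ia_i$. Thus
$$\mathbb E[\nu_i(\xi_i-\mathbb E\xi_i)\mid W]=\tfrac32c_i+\tfrac12(W_i-\mu_i)(b_i+c_iW_i)\le\tfrac52c_i+\tfrac12(W_i-\mu_i)b_i.$$
Multiply by $\lambda_i$, sum over $i$, and use $\gamma_i\ge3\lambda_i$ and $c_i\ge0$:
$$\sum_i\gamma_ic_i\ge\mathbb E[\langle\nu,\lambda\circ(\xi-\mathbb E\xi)\rangle\mid W]-\tfrac12\sum_i\lambda_ib_i(W_i-\mu_i).$$
By Lemma A.1, the last term has $L_2$ norm at most $1$. Substituting in (6), whose proof below uses only Lemma A.1, gives (10). ∎

### A.2 Proof of Proposition 3.1

Since $a_i=b_i+c_iW_i$, identity (6) holds with
$$R=\sum_ib_i(H_iY_i-\theta_i)+\sum_ic_i(G_i-\theta_iW_i-\gamma_i).$$
The two factors in parentheses have mean zero and $L_2$ norms at most $1/p$ and $7/p+2\le8/p$. Lemma A.1 gives $\|R\|_2\le(\sqrt2+8)/p\le10/p$.

At a fixed table satisfying $H_0$, we have $\theta=\tau\in K$, and $\gamma_i\le0$ by (2). Since $c_i\ge0$, it follows that $T\le R$. Markov's inequality for $R^2$ proves validity. ∎

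### A.3 Proof of Theorem 3.1

*Part (a).* Let $u\in[-2,2]$ maximize $|\Gamma_i|$, so that $|\Gamma_i(u)|\ge\zeta_i/2$. Give unit $i$ the threshold score with $u_e=m_i(e)+u$, choosing the arm $d$ so that $\sigma_d\Gamma_i(u)\ge0$. By (4),
$$\gamma_i=\pi_d|\Gamma_i(u)|\ge p\zeta_i/2.$$

Use (7) with $K'=K$, $\lambda=p\zeta/6$ and $z=\theta-\lambda\circ\mathbb E\xi$, where all expectations are computed under the given alternative. These are fixed tuning constants, so the test is valid by Proposition 3.1.

Under the alternative, (9) and (10) give $T\ge\mathbb E[F\mid W]+R'$, with $F$ as in Lemma A.2(ii). That lemma shows that $\mathbb EF\ge\Delta_K(\theta,p\zeta/12)\ge B$ and that $\|\mathbb E[F\mid W]-\mathbb EF\|_2\le2\le1/p$. Hence
$$T\ge B+R'',\qquad\|R''\|_2\le12/p. \tag{11}$$
Failure to reject requires $R''\le-12/(p\sqrt\beta)$, which has probability at most $\beta$.

*Part (b).* Condition on $\tau$, and fix any valid test. Let $\tau+v$ be the projection of $\tau$ on $K$. I claim that the conditional power is at most $\alpha+\sqrt{\mathcal I}|v|$.

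A density on $[-1/2,1/2]$ has variance at most $1/4$, so $\mathcal I\ge4$ by the Cramér–Rao inequality. The claim is therefore trivial if $|v|>1/2$.

If $|v|\le1/2$, the table $(Y(0),Y(1)+v)$ has entries in $[-1,1]$ and satisfies $H_0$ for almost every $Y(0)$. Data generated from it lead to rejection with probability at most $\alpha$. Given $D$, those data are the actual outcomes translated by $D\circ v$. Let $g$ be the conditional density of the actual outcomes. It is a product density, so the coordinates of $\nabla\log g$ are independent with mean zero. The total variation distance between $g$ and its translate is at most
$$\frac12\int|\langle D\circ v,\nabla g\rangle|\le\frac12\Big(\int\langle D\circ v,\nabla\log g\rangle^2g\Big)^{1/2}\le\frac12\sqrt{\mathcal I}\,|v|.$$
This proves the claim. Finally, $\mathbb E|v|\le\Delta_K(\theta,\lambda)$ by Lemma A.2(i). ∎

### A.4 Proof of Corollary 3.2

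By convexity and the definition of $r$,
$$\mathbb E\operatorname{dist}(\theta+t\eta,K)\le t/r\ \text{ for }t\le r,\qquad \mathbb E\operatorname{dist}(\theta+t\eta,K)\ge t/r\ \text{ for }t\ge r. \tag{12}$$
In model (8), the variance difference is $2\kappa\epsilon+\epsilon^2$, so $\zeta_i\ge\kappa\epsilon$ by (1). Under the condition in (a), $p\zeta_i/12\ge Br$. Lemma A.2(i) and (12) then verify the hypothesis of Theorem 3.1(a).

For (b), the model is $\mathcal I$-regular and $\tau=\theta+\epsilon U$, so conditioning on $\tau$ is conditioning on $U$. Theorem 3.1(b) and (12) give the bound when $\epsilon\le r$. Otherwise the bound exceeds one. ∎

### A.5 Proof of Theorem 3.3

Write $\lambda=2Br$ for the common value of the $\lambda_i$. By (3), $\gamma_i\ge3\lambda$. Variances are at most one, so $\lambda\le p/3$. Also by (3),
$$\lambda\mathbb E\xi=\lambda p\,\{m(0)+m(1)\}/2\in K,$$
since $K$ is convex and contains zero.

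Symmetry of $K$ gives $\langle\nu,\theta-\lambda\mathbb E\xi\rangle\ge-2h_K(\nu)$. By (9), the integrand in (10) is therefore at least
$$\langle\nu,\lambda\xi\rangle-3h_K(\nu)=\operatorname{dist}(\lambda\xi,3K)\ge\operatorname{dist}(\lambda(\xi-\mathbb E\xi),4K)=:F.$$
Lemma A.2(ii) and (12), with $\lambda/8\ge r$, give $\operatorname{Var}F\le4$ and
$$\mathbb EF\ge4\,\mathbb E\operatorname{dist}(\lambda\eta/8,K)\ge\lambda/(2r)=B.$$
So (11) holds and the power is at least $1-\beta$. The converse is Corollary 3.2(b). ∎

### A.6 Proof of Proposition 3.2

For a kernel ball, let
$$\Phi(x)=x'(\mathbf I+\mathbf M)^{-1}x=\min_v\{|x-\mathbf M^{1/2}v|^2+|v|^2\}.$$
For a subspace, let $\Phi(x)=\operatorname{dist}(x,K)^2$. In both cases, $\mathbb E\Phi(t\eta)=t^2\mathrm{df}$ and $\Phi(x)\le1+\operatorname{dist}(x,K)^2$. Moreover, $\operatorname{dist}(x,K)^2\le\Phi(x)$ whenever $\Phi(x)\le1$. By Lemma A.2(ii), $\operatorname{dist}(t\eta,K)$ has variance at most $4t^2$.

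At $t=r$, these facts give $r^2\mathrm{df}\le2+4r^2$. Since $\mathrm{df}\ge8$, we obtain $r^2\mathrm{df}\le4$.

At $t=1/(3\sqrt{\mathrm{df}})$, Markov's inequality shows that the distance has a median of at most $\sqrt2/3$. A mean exceeds a median by at most one standard deviation, so the mean is at most $\sqrt2/3+2t<1$. Hence $r\ge t$. ∎

### A.7 Proof of Theorem 4.1(a)

In this subsection and the next, $c$ and $C$ are positive constants that may change from line to line. If $s>q/2$, the Hölder ball lies in a ball of smoothness $q/2$, so I may assume that $s\le q/2$. Split the units into two halves by index.

**Step 1: regression estimates.** The first half yields estimators $\hat m_d$, with values in $[-1,1]$, such that
$$\sup_x\mathbb E\{\hat m_d(x)-m_d(x)\}^2\le Cn^{-2s/(2s+q)}\le Cr_n. \tag{13}$$
This is standard. Partition $[0,1]^q$ into cubes with side of order $n^{-1/(2s+q)}$. In each cube and arm, fit a polynomial of degree $\ell$ by least squares, and clip it to $[-1,1]$. Put $\bar n=n^{2s/(2s+q)}$. In coordinates rescaled to the cube, the expected Gram matrix has eigenvalues of order $\bar n$, and its entries have variance $O(\bar n)$. By Chebyshev's inequality, the realized eigenvalues are of order $\bar n$ outside an event of probability $O(1/\bar n)$. When they are, the conditional variance and the squared Taylor bias are both $O(1/\bar n)$. This gives (13).

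**Step 2: the contrast.** This step uses only the covariates of the second half, and follows the two-scale construction of Dobriban et al. (2026). Let $\delta=(nr_n^2)^{-1/q}\le1$. Partition $[0,1]^q$ into cubes of side $1/J$, where $J=\lceil n^{1/q}\rceil$.

Let $k_0=\binom{q+\ell}{\ell}$. Choose $k_0$ interior points of the unit cube at which interpolation by polynomials of degree $\ell$ is uniquely solvable. Surround them by disjoint balls so small that this remains true for any choice of one point per ball, with uniformly bounded Lagrange coefficients.

Call a cube *good* if it contains $k_0+2$ distinct units such that, after rescaling, $k_0$ of them lie one in each ball and the other two, $i$ and $j$, are within distance $\delta$ of each other. In each good cube $Q$, fix one such configuration, and let $\mathcal Lf$ be the interpolant of $f$ at the $k_0$ points. The functional
$$f\mapsto(f-\mathcal Lf)(X_i)-(f-\mathcal Lf)(X_j)$$
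has a coefficient vector supported on these $k_0+2$ units, with norm at least one. Normalize it to a unit vector $v_Q$. Then
$$h_{K_X}(v_Q)\le CJ^{-s}\delta^{\min(s,1)}\le Cr_n. \tag{14}$$
For $s\le1$, the first inequality holds because $\mathcal Lf$ is constant. For $s>1$, subtract from $f$ its Taylor polynomial at a point of $Q$, which the functional annihilates. The remainder is $O(J^{-s})$ on $Q$, and both it and its interpolant have gradients that are $O(J^{1-s})$. Multiplying by $|X_i-X_j|\le\delta/J$ gives the first inequality. The second follows by substituting the definitions of $\delta$ and $r_n$.

Let $N$ be the number of good cubes. Each cube contains exactly $k_0+2$ units with probability at least $c$, and is then good with probability at least $c\delta^q$. Hence $\mathbb EN\ge cn\delta^q=cr_n^{-2}$. Deleting a unit lowers $N$ by at most one, and does so for at most $(k_0+2)N$ units. The second form of Efron–Stein gives $\operatorname{Var}N\le(k_0+2)\mathbb EN$. So $N\ge cr_n^{-2}$ with probability tending to one, uniformly over the allowed densities.

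Set $a=0$ if $N=0$, and otherwise
$$a(w)=\{(k_0+3)N\}^{-1/2}\sum_Qv_Q\langle v_Q,w\rangle.$$
The $v_Q$ have disjoint supports. Thus $|a|^2\le(k_0+2)/(k_0+3)$ and $\sum_j|\partial_ja|^2=1/(k_0+3)$, and the second differences vanish. The $c_i$ are nonnegative constants with sum $S=\{N/(k_0+3)\}^{1/2}$. So $a$ is a contrast, and (14) gives $h_{K_X}(a(w))\le CSr_n$.

**Step 3: the test.** For $d\in\{0,1\}$ and $u\in[-2,2]$, let $T_d(u)$ be the statistic computed on the second half from this contrast and the threshold scores with arm $d$ and thresholds $u_e=\hat m_e(X_i)+u$. Reject when
$$\bar T=\sum_{d=0,1}\int_{-2}^2T_d(u)_+\,du>\frac{80}{p\alpha}.$$
At a fixed null table, condition on the assignments in the first half. Proposition 3.1 gives $T_d(u)\le R_d(u)$ with $\|R_d(u)\|_2\le10/p$. Hence $\mathbb E\bar T\le80/p$, and the test is valid.

**Step 4: the gaps.** Now consider an alternative, and condition on the first half and all covariates. Put
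$$e_{id}=m_d(X_i)-\hat m_d(X_i),\qquad e_i=|e_{i0}|+|e_{i1}|,$$
and let $\gamma_{id}(u)$ be the gap of unit $i$ in $T_d(u)$. In (4), we have $\tilde Y(d)=\varepsilon_i(d)+e_{id}-u$.

For every $t$, the function $x\mapsto|x-t|-|x|+t\operatorname{sgn}x$ is nonnegative and has integral $t^2$. Apply this in (4) with $x=\tilde Y(d)$ and $t=e_{id}-e_{i,1-d}$ to obtain
$$\int|\gamma_{id}(u)-\sigma_d\pi_d\Gamma(u-e_{i,1-d})|\,du\le e_i^2.$$

The derivative $\Gamma'$ is twice a difference of distribution functions, so its total variation is at most $4$. For $t>0$, it follows that $\int|\Gamma(u+t)-\Gamma(u)-t\Gamma'(u)|\,du\le2t^2$, and hence that $t\int|\Gamma'|\le4\zeta+2t^2$. Taking $t=\sqrt\zeta$ gives $\int|\Gamma'|\le6\sqrt\zeta$. Therefore
$$\int|\gamma_{id}-\sigma_d\pi_d\Gamma|\le e_i^2+6e_i\sqrt\zeta\le\tfrac12p\zeta+Ce_i^2. \tag{15}$$

**Step 5: power.** Since $\theta\in2K_X$, Step 2 and (6) give
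$$T_d(u)\ge\sum_ic_i\gamma_{id}(u)-CSr_n+R_d(u).$$
Also, $\sum_d\int(\sigma_d\pi_d\Gamma)_+\ge2p\zeta$. Combining these facts with (15),
$$\bar T\ge pS\zeta-CSr_n-C\sum_ic_ie_i^2-\sum_d\int_{-2}^2|R_d(u)|\,du.$$
The last sum has expectation at most $80/p$. Given the covariates of the second half, $\sum_ic_ie_i^2$ has expectation at most $CSr_n$, by (13). Markov's inequality and Step 2 now show that, for large $n$, with probability at least $1-\beta$,
$$S\ge c/r_n\qquad\text{and}\qquad\bar T\ge S(p\zeta-Cr_n)-C.$$
On this event, the test rejects once $\zeta/r_n$ exceeds a sufficiently large constant.

The claim for $\mathcal D_w$ follows because (1) gives $\mathcal D_w\le\zeta^2\int t^4w(t)\,dt$. ∎

### A.8 Proof of Theorem 4.1(b)

**Lemma A.4.** *Suppose that $s<q/2$ and that the $X_i$ are i.i.d. with density between $1/\bar f$ and $\bar f$. For large $n$ and all $\epsilon>0$,*
$$\mathbb E\operatorname{dist}(\epsilon\eta,K_X)^2\le\begin{cases}Cn^2\epsilon^{2+q/s},&s<1,\\ Cn^{1+s}\epsilon^{2+q},&s\ge1.\end{cases}$$

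*Proof.* I interpolate $\epsilon\eta$ at most units by a sum of bumps.

**Step 1: bumps.** Let $k=\lfloor s\rfloor$. For unit $i$, let $z_1,\dots,z_{k+1}$ be the displacements from $X_i$ to its nearest neighbors. Write their lengths as $\rho_1<\dots<\rho_{k+1}=:\rho$ and their directions as $\omega_j=z_j/\rho_j$.

Fix a smooth function $\psi$ supported in the ball of radius $1/2$, with $\psi(0)=1$. Given a polynomial $Q$ of degree at most $k$ with $Q(0)=1$ and $Q(z_j)=0$ for $j\le k$, set
$$\phi_i(x)=Q(x-X_i)\,\psi\{(x-X_i)/\rho\}.$$
Then $\phi_i(X_j)=\mathbf 1\{i=j\}$. Since $\rho\le\sqrt q$, the norm $\|\phi_i\|_s$ is at most $C\rho^{-s}$ times the largest absolute coefficient of $y\mapsto Q(\rho y)$.

Every point $x$ lies in the supports of at most $C$ bumps, by the cone argument of Stone (1977). Cover $\mathbb R^q$ by finitely many cones with apex $x$ and angular diameter at most $60^\circ$. Suppose that one cone contained $k+2$ units whose supports contain $x$. The unit $i$ farthest from $x$ would have $k+1$ other units within distance $|x-X_i|\le\rho/2$, contradicting the definition of $\rho$.

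Each term in the Hölder norm involves at most two points. So any signed sum of bumps has norm at most $C_0$ times the largest norm of its terms, for a constant $C_0$. Call unit $i$ *rigid* if $C_0\epsilon\|\phi_i\|_s>L$. The sum of $\epsilon\eta_i\phi_i$ over the other units has norm at most $L$. Hence
$$\operatorname{dist}(\epsilon\eta,K_X)^2\le\epsilon^2\,\#\{\text{rigid units}\}. \tag{16}$$

**Step 2: the case $s<1$.** Take $Q=1$. A rigid unit has $\rho_1\le C\epsilon^{1/s}$, which has probability at most $Cn\epsilon^{q/s}$. With (16), this proves the first bound.

**Step 3: the case $s\ge1$.** Here $k<q$ and $q\ge3$. Let $\varsigma\le1$ be the smallest singular value of the matrix $(\omega_1,\dots,\omega_k)$, which is positive almost surely. I compare two choices of $Q$.

The affine choice $Q(z)=1-\langle g,z\rangle$, with $g$ the shortest solution of $\langle g,\omega_j\rangle=1/\rho_j$ for $j\le k$, gives
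$$\|\phi_i\|_s\le C\rho^{1-s}/(\varsigma\rho_1).$$
The product choice $Q(z)=\prod_{j\le k}(1-\langle\omega_j,z\rangle/\rho_j)$ gives
$$\|\phi_i\|_s\le C\rho^{k-s}/(\rho_1\cdots\rho_k).$$
Use the better one, and bound the minimum by a geometric mean with weights $t$ and $1-t$:
$$\|\phi_i\|_s\le\frac{C\Lambda}{\rho_1},\qquad\Lambda=\varsigma^{-t}\prod_{j=2}^{k+1}\rho_j^{-t_j}.$$
Here $t_j=1-t$ for $2\le j\le k$, and $t_{k+1}=s-k+t(k-1)$. These exponents sum to $s-1$. Choose $t>0$ so small that $tq<1$ and every $t_j<1$.

The function $\varsigma^{-tq}$ is integrable over the directions. Indeed, $\varsigma^{-2}\le\sum_{j\le k}d_j^{-2}$, where $d_j$ is the distance from $\omega_j$ to the span of the other $k-1$ directions. We have $d_j\ge|\langle\omega_j,e\rangle|$ for a unit vector $e$ orthogonal to that span, and $|\langle\omega,e\rangle|^{-tq}$ is integrable on the sphere because $tq<1$.

A ball of radius $\rho\le\sqrt q$ centered in the cube has probability at least $c\rho^q$. Given $X_i$, the joint density of $(z_1,\dots,z_{k+1})$ is therefore at most
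$$(\bar fn)^{k+1}e^{-c(n-k-2)\rho^q}\le Cn^{k+1}\prod_{j=2}^{k+1}e^{-c'n\rho_j^q}$$
on its support. A rigid unit has $\rho_1\le C\epsilon\Lambda$, and $\Lambda$ does not involve $\rho_1$. Integrate in polar coordinates, first over $\rho_1$ and then over the directions:
$$\Pr(i\text{ is rigid})\le Cn^{k+1}\epsilon^q\prod_{j=2}^{k+1}\int_0^\infty x^{q(1-t_j)-1}e^{-c'nx^q}dx\le Cn^{k+1}\epsilon^q\prod_{j=2}^{k+1}n^{t_j-1}=Cn^s\epsilon^q.$$
With (16), this proves the second bound. ∎

To finish the proof of the theorem, draw the outcomes from $P_\epsilon$, independently of the covariates, with $\epsilon=c_*r_n$ and $0<c_*\le1/8$. This law satisfies Assumption 4.1, and $\zeta\ge\epsilon/8$ by (1).

We have $\mathbb E\operatorname{dist}(\epsilon\eta,K_X)\le Cc_*$. For $s<q/2$, this follows from Lemma A.4. For $s\ge q/2$, it follows from $\operatorname{dist}(\epsilon\eta,K_X)\le\epsilon\sqrt n$. Theorem 3.1(b), applied conditionally on the covariates, bounds the power of every valid test by $\alpha+13Cc_*$. This is at most $\alpha+\beta$ when $c_*$ is small.

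Finally, under $P_\epsilon$,
$$\varphi_{\varepsilon(1)}(t)-\varphi_{\varepsilon(0)}(t)=\{\cos((1/8+\epsilon)t)-\cos(t/8)\}\,\varphi_Z(t).$$
By Fatou's lemma,
$$\liminf_{\epsilon\to0}\frac{\mathcal D_w}{\epsilon^2}\ge\int t^2\sin^2(t/8)\,\varphi_Z(t)^2\,w(t)\,dt.$$
The integral is positive, because the factor multiplying $w$ is nonnegative, analytic and not identically zero. Hence $\mathcal D_w^{1/2}\ge cr_n$ for large $n$. ∎
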